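# Electric vehicle charging with feasible demands: the steady state at critical power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a large parking lot where electric vehicles (EVs) arrive as a Poisson stream of rate $n$, are blocked when all spaces are taken, and share limited power equally. Energy demands and parking times are dependent and general, subject to light-tail and regularity conditions. Every demand is *feasible*: it could be met at full power within the parking time. When the power is within $n^{1/2-\kappa_0}$ of the mean admitted demand, for some $\kappa_0>0$, we find the stationary law of the charging rate and the probability that an EV leaves without a full battery. The formulas have a vanishing relative error, apart from an additive error smaller than any power of $n$. They hold uniformly over underloaded, critically loaded and overloaded lots.

If the drivers' relative slack is bounded away from zero, the critical fluid model has an interval of equilibria, and a bounded power margin produces a truncated exponential law on that interval. If, in addition, the slack distribution has a power-law edge, a margin of order $\log n$ brings the failure probability below any prescribed power of $n$.

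## 1 Introduction

Anyone who builds a charging facility must choose a number of parking spaces and an amount of power. Aveklouris, Nakahira, Vlasiou and Zwart [2] proposed a queueing model for this decision. Its main performance measure is the probability that an EV leaves fully charged. For independent exponential parking and charging times, they gave bounds, a fluid approximation, and a diffusion limit under square-root staffing. They singled out two needs: a stationary approximation that works at critical load, and a treatment of general, dependent parking and charging times.

Later work addresses these needs separately. In [3], the Markovian limit theorems are proved, and the invariant law of the critical diffusion is left open. General distributions are treated on the fluid scale for charging networks in [4], and for related queues in [7, 11]. In [17], transient diffusion limits are derived for overloaded processor sharing with impatience. Charging policies for a strictly overloaded station with feasible demands are analyzed in [16].

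The closest work is that of Remerova, Reed and Zwart [18], whose model includes a lot with unlimited parking. They prove that the stationary law concentrates on the fluid fixed point if that point is unique. They also point out that feasibility is a realistic assumption, and exhibit a continuum of fixed points at critical load. Their results do not say how the system is distributed over this continuum. Moreover, with feasible demands the fluid failure probability is zero as soon as the power covers the mean demand. The fluid model therefore cannot say how much extra power to install.

We answer both questions for feasible demands, with or without a limit on the number of spaces. Under the assumptions of Section 2, Theorem 3.1 gives the stationary law and the failure probability near critical power in terms of one explicit density. The number of spaces enters only through the admitted rate and a variance ratio. The resulting staffing rules are not of square-root type. When relative slack is bounded away from zero, a bounded margin keeps the *total* unmet energy per unit time bounded as the lot grows. Under an edge condition, polynomially small failure probabilities then require only a logarithmic margin, and we determine its constant.

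There are two related heavy-traffic results. In [9], processor sharing is analyzed with soft deadlines, which do not affect the dynamics. In [14], the workload under earliest-deadline-first with reneging is shown to approach a doubly reflected Brownian motion, which leads to a lost-work approximation of the same type as (6) below. Here deadlines are firm, the policy ignores them, and the input is the admitted stream of a loss system. Failures can be confined to a set of states of vanishing probability, so weak convergence is not enough.

Our proof uses the service-time change of [10], the idea of state-space collapse from [8], and stationary test-function expansions in the spirit of [5]. All proofs are in Section 5.

## 2 Model description

The lot has $K\le\infty$ spaces, and EVs arrive according to a Poisson process of rate $n$. An EV that finds no free space is lost. The EVs carry i.i.d. marks $(B,D)$, independent of the arrival times. As in [3], $D$ is the parking time and $B$ is the energy demand, measured as a charging time at full power. An admitted EV stays for exactly $D$, whether or not its battery fills.

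Let $Q(t)$ be the number of parked EVs, and let $U(t)$ be the number of these that are not fully charged. The power limit is $M$. Each uncharged EV is charged at rate $1/X(t)$, where
$$X(t)=\max\{1,U(t)/M\}$$
is the *slowdown*. The system regenerates whenever the lot empties, and we work with its stationary version.

The law of $(B,D)$ is fixed and satisfies the following conditions throughout.

* **(A1)** $0<B\le D$, and $D$ has a finite exponential moment of some positive order.
* **(A2)** The law of $D$ dominates a positive multiple of Lebesgue measure on some interval $[d_1,d_2]$ with $0<2d_1<d_2$. Also, $\mathbb E[\operatorname{Var}(B\mid D)]>0$.
* **(A3)** The function $H(x)=\mathbb P(D/B\le x)$ is Hölder continuous.

The ratio $D/B$ is the largest constant slowdown that an EV can tolerate. Put $r=\operatorname{ess\,inf}D/B\ge1$ and
$$G(x)=\frac{\mathbb E[B;\,D\le xB]}{\mathbb EB},\qquad h(x)=\frac{\mathbb E(B-D/x)^+}{\mathbb EB},$$
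with $h(x)=0$ for $x\le1$. At a constant slowdown $x$, a fraction $H(x)$ of the EVs leave uncharged and a fraction $h(x)$ of the demand is unmet.

We let $n\to\infty$ with $K\ge k_0n$ for a fixed $k_0>0$. Let $P_K$ be the Erlang blocking probability for $K$ servers and offered load $n\mathbb ED$. Define
$$\gamma=n(1-P_K),\qquad \rho=\gamma\,\mathbb EB,\qquad c=M-\rho .$$
These are the admitted rate, the mean admitted demand per unit time, and the *power margin*. Since $P_K\le n\mathbb ED/(n\mathbb ED+K)$, both $\gamma$ and $\rho$ are of order $n$.

Let $A(u,t]$ be the number of EVs admitted during $(u,t]$, and let $I(u,t]$ be their total demand. The *variance ratio* is
$$s=\lim_{t\to\infty}\frac{\operatorname{Var}I(0,t]}{\gamma t\,\mathbb EB^2}.$$
It is a characteristic of the Erlang loss system and does not depend on $M$.

Finally, $P_s$ is the fraction of admitted EVs that leave fully charged, and $\mathcal E$ is the mean unmet demand per unit time of the admitted EVs.

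## 3 Main results

### 3.1 Fluid approximation

The fixed-point equation proposed in [2] is
$$u=\gamma\,\mathbb E\min\{D,\,B\max\{1,u/M\}\}.$$
For $x=u/M\ge1$ it reads $b(x)=0$, where
$$b(x)=c+\rho h(x).$$
If $c=0$, every $x\in[1,r]$ is a solution, as observed in [18], and each of them predicts $P_s=1$.

### 3.2 Steady-state approximation

The function $b$ nevertheless determines the steady state, once it is combined with $s$. Define the probability density
$$\pi(x)\ \propto\ \exp\Big(-\frac1s\int_1^x b(y)\,dy\Big)\mathbf 1_{\{x\ge1\}}. \tag{1}$$

**Theorem 3.1.** *Assume (A1)–(A3) and fix $k_0,\kappa_0>0$. There is an $\eta>0$ such that, for every $k$, uniformly in $K\ge k_0n$, $|c|\le n^{1/2-\kappa_0}$ and $x\in\mathbb R$,*
$$\mathbb P(X(0)>x)=\big(1+O(n^{-\eta})\big)\int_x^\infty\pi(y)\,dy+O(n^{-k}), \tag{2}$$
$$1-P_s=\big(1+O(n^{-\eta})\big)\int_1^\infty H(y)\pi(y)\,dy+O(n^{-k}), \tag{3}$$
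$$\mathcal E=\big(1+O(n^{-\eta})\big)\,\rho\int_1^\infty h(y)\pi(y)\,dy+O(n^{-k}). \tag{4}$$
*Moreover, $U(0)/M-X(0)\to0$ in probability.*

### 3.3 The effect of the parking spaces

The next proposition describes how congestion for spaces affects congestion for power.

**Proposition 3.2.** *The limit $s$ exists and is bounded away from $0$ and $\infty$, uniformly in $n$ and $K\ge k_0n$. In addition:*

1. *If $\liminf K/n>\mathbb ED$, then $s\to1$.*
2. *If $\limsup K/n<\mathbb ED$, then $s\to\mathbb E\big[(B-D\,\mathbb EB/\mathbb ED)^2\big]/\mathbb EB^2$.*
3. *Let $D$ be exponential with rate $\mu$, and let $K<\infty$. Let $Q'$ be a Poisson$(n/\mu)$ variable conditioned on $Q'<K$, and put $\omega=P_K/P_{Q'}$. Then*
$$s=1-\frac{2\,\mathbb EB}{\mathbb EB^2}\Big(\mathbb EB\;\mathbb E[\omega(1-\omega)]+\mu\operatorname{Cov}(B,D)\,\mathbb E\omega\Big). \tag{5}$$

Formula (5) is exact, and in particular covers critically loaded lots.

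### 3.4 Success probability and power staffing

We first describe how the system is spread over the continuum of fluid equilibria. At $c=0$, the expressions below are defined by continuity.

**Corollary 3.3.** *Let $r>1$ and $c=O(1)$. The Kolmogorov distance between the law of $U(0)/M$ and the law with density proportional to $e^{-cx/s}$ on $[1,r]$ tends to zero, and*
$$\mathcal E\sim\frac{c}{e^{c(r-1)/s}-1}. \tag{6}$$

Thus there is no stationary law of large numbers in this regime. For $c=0$, the limit of $U(0)/M$ is uniform on $[1,r]$.

The failure probability depends on the least flexible drivers. Consider the edge condition
$$H(r+x)\sim C_Hx^a,\qquad G(r+x)\sim C_Gx^a\qquad(x\downarrow0), \tag{E}$$
with $a,C_H,C_G>0$, and put
$$\delta=\Big(\frac{s\,r\,(a+1)(a+2)}{C_G\,\rho}\Big)^{1/(a+2)}.$$
Let $M_p=\inf\{M:1-P_s\le n^{-p}\}$ be the power needed to reach the target $n^{-p}$.

**Corollary 3.4.** *Assume (E) and $r>1$. If $c=O(\log n)$, then*
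$$1-P_s\sim\frac{C_H}{a+2}\,\Gamma\Big(\frac{a+1}{a+2}\Big)\,\delta^{a+1}\,\frac{c/s}{e^{c(r-1)/s}-1}.$$
*For every $p>\frac{a+1}{a+2}$,*
$$M_p-\rho\sim\frac{s}{r-1}\Big(p-\frac{a+1}{a+2}\Big)\log n .$$

If some drivers have arbitrarily little slack, the critical window has width $n^{1/(a+2)}$, which is still smaller than $\sqrt n$.

**Corollary 3.5.** *Assume (E) and $r=1$. If $c\delta/s\to z\in\mathbb R$, then $(X(0)-1)/\delta$ converges in law to a variable $\Xi$ with density proportional to $\exp(-zy-y^{a+2})$ on $y\ge0$, and*
$$1-P_s\sim C_H\,\delta^a\,\mathbb E\,\Xi^a .$$
*For $\frac a{a+2}<p<\frac a2$, we have $M_p-\rho\sim s\,\big(C_H\Gamma(a+1)\,n^p\big)^{1/a}$.*

**Example.** Let $D$ be exponential, and let $B/D$ be independent of $D$ and uniform on $(0,1/r)$, with $r>1$. All assumptions hold, with $a=1$, $C_H=1/r$ and $C_G=2/r$. With no margin at all,
$$1-P_s\sim\frac{\Gamma(2/3)}{3r(r-1)}\Big(\frac{3r^2s}{\rho}\Big)^{2/3},\qquad s=1-\tfrac34\,\mathbb E[\omega(2-\omega)].$$
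Here $s\to1$ in an underloaded lot and $s\to1/4$ in an overloaded one. For a target $n^{-p}$ with $p>2/3$, the overloaded lot therefore needs only a quarter of the margin.

## 4 Discussion and extensions

Feasibility is what separates these results from square-root staffing. In the Markovian model of [2], a positive fraction of the EVs leave uncharged even at full power. Their departures remove a backlog within a few parking times, and the backlog fluctuates on the scale $\sqrt n$. With feasible demands, this restoring force is weak or absent near $X=1$. The lot can then carry a much larger backlog, which takes the place of spare power.

Independent exponential $B$ and $D$ violate (A1), so we do not obtain the invariant law of the two-dimensional diffusion in [2, 3]. We also do not treat atoms of $D/B$, time-varying arrivals, or several lots coupled by voltage constraints. The results are asymptotic, and we have not tried to optimize $\eta$.

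## 5 Proofs

We write $C$ and $\theta$ for large and small positive constants that do not depend on $n$, $K$ or $c$. Put $\ell=\lceil\log^2n\rceil$, and write $\tilde O(x)$ for a quantity bounded in absolute value by $\ell^Cx$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Such bounds survive unions over polynomially many events.

All variables that we integrate have moments bounded by powers of $n$, by comparison with the lot that admits every arrival. By the Cauchy–Schwarz inequality, exceptional events contribute negligibly to their expectations. By Markov's inequality, the same holds w.o.p. for conditional expectations.

Let $t_j$ be the admission epochs and $(B_j,D_j)$ the corresponding marks. Let $\mathcal F_t$ be generated by the marked arrivals up to time $t$. The mark of an admitted EV has the law of $(B,D)$ and is independent of its admission epoch and of everything before it.

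### 5.1 Concentration

We use the classical product form of the Erlang loss system [12, 19]. The variable $Q(t)$ is Poisson$(n\mathbb ED)$ conditioned to be at most $K$. Given $Q(t)$, the ages and marks $(u,B,D)$ of the parked EVs are i.i.d. with law $\mathbf 1_{\{0<u<D\}}\,du\,\mathbb P(dB,dD)/\mathbb ED$.

**Lemma 5.1.** *(a) W.o.p. the following hold on $[-4n,4n]$. Every parked EV has $D_j\le\ell$, we have $Q\le Cn$, and each interval of length $1/n$ contains $\tilde O(1)$ arrivals. Moreover,*
$$A(u,t]=\gamma(t-u)+\tilde O(\sqrt n)\qquad\text{whenever }0\le t-u\le1 .$$

*(b) Let $\varphi(u,B,D)$ be nonincreasing in $u\ge0$, with $0\le\varphi\le(1+D)\mathbf 1_{\{u<C(1+D)\}}$. For each $t$, w.o.p.,*
$$\sum_{t_j\le t}\varphi(t-t_j,B_j,D_j)=\gamma\,\mathbb E\int_0^\infty\varphi(u,B,D)\,du+\tilde O(\sqrt n).$$
*The bounds on the error and on the exceptional probability do not depend on $t$ or $\varphi$.*

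*Proof.* The first three claims of (a) follow from (A1) and Poisson tail bounds.

The ratio $\mathbb P(Q=q)/\mathbb P(Q=q-1)=n\mathbb ED/q$ shows that $Q(t)$ is w.o.p. within $\tilde O(\sqrt n)$ of its mode, and hence of its mean $\gamma\mathbb ED$. Fix $v\le d_1$, and count the EVs admitted in $(t-v,t]$ with $D_j>d_1$. All of them are parked at time $t$. By the product form and Hoeffding's inequality, their number is w.o.p. $\gamma v\,\mathbb P(D>d_1)+\tilde O(\sqrt n)$. Since the marks admitted after $t-v$ are i.i.d., it is also $A(t-v,t]\,\mathbb P(D>d_1)+\tilde O(\sqrt n)$. A union bound over a grid of mesh $1/n$, together with monotonicity, proves (a).

For (b), take $t=0$ by stationarity. We may replace $\varphi$ by $\varphi\mathbf 1_{\{D\le\ell\}}$, so that only ages $O(\ell)$ contribute. Put $\bar\varphi(u)=\mathbb E\varphi(u,B,D)$. Azuma's inequality, applied to $\tilde O(n)$ consecutive admissions, replaces the sum by $\sum_j\bar\varphi(-t_j)$ with error $\tilde O(\sqrt n)$. Since $\bar\varphi$ is bounded and monotone, integration by parts and (a) finish the proof. ∎

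### 5.2 The parking layer

In this subsection, the *state* of the lot is the collection of residual parking times.

**Lemma 5.2.** *Suppose the initial states of two lots differ by one additional EV with residual parking time $u$. The lots can be coupled so that their states agree from a time $\tau$ onward, their values of $I(0,t]$ differ by at most $\tau$ for every $t$, and $\mathbb Ee^{\theta\tau}\le Ce^{\theta u}$.*

*Proof.* For $K=\infty$, take $\tau=u$. Otherwise, place the additional EV in space $K$, and let every arrival take the lowest-numbered free space. Let spaces $1,\dots,K-1$ evolve identically in the two lots. Condition on their evolution and on the epochs at which arrivals overflow to space $K$. It remains to couple the i.i.d. marks used in space $K$.

Let $u_i$ be the departure time of the EV most recently assigned to space $K$ in lot $i$. Initially $\{u_1,u_2\}=\{0,u\}$. Let $o_i$ be the first overflow epoch at or after $u_i$. If $o_1=o_2$, we stop, put $\tau=\max(u_1,u_2)$, and use equal marks from then on. Otherwise, say $o_1<o_2$, and perform the following round.

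1. Draw independent marks for lot 1, updating $u_1$ and $o_1$, until $o_1\ge o_2-d_2/2$.
2. If $o_1<o_2$ still holds, draw the next marks of both lots so that their departure times coincide with maximal probability.

In step 1, the expected number of draws made at epochs in any unit interval is at most $C$, because each draw advances time by at least its parking time. Hence the probability that some draw made before $o_2-m_0$ has a departure time beyond $o_2$ is at most $C\sum_{m\ge m_0}\mathbb P(D>m)$. This is below $1/2$ for a large constant $m_0\ge d_2$.

Once $o_1\in[o_2-m_0,o_2]$, at most $\lceil m_0/d_1\rceil$ draws with $D\in[d_1,d_2/2]$ complete step 1 with $o_1\le o_2$. If step 2 is then needed, the intervals $o_i+[d_1,d_2]$ overlap in length at least $d_2/2-d_1>0$. By (A2), each round therefore ends the construction with conditional probability at least some constant $p_0>0$.

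Every draw in step 1 is made at an overflow epoch before $o_2$, and hence before $u_2$. The probability that this step produces $u_1>u_2+y$ is thus at most $C\sum_{m\ge0}\mathbb P(D>m+y)$. If step 2 is performed, then $o_1<u_2$ and $o_2\le u_2+d_2/2$. So the increase $J$ of $\max(u_1,u_2)$ in one round has a uniformly bounded conditional exponential moment. For small $\theta$, conditionally on the earlier rounds,
$$\mathbb E[e^{\theta J};\ \text{the round fails}]\le(1-p_0)^{1/2}\,(\mathbb Ee^{2\theta J})^{1/2}\le1-p_0/4 .$$
Summing over the number of rounds gives the bound on $\tau$.

In each lot, the EVs assigned to space $K$ during the construction occupy disjoint subintervals of $[0,\tau]$. Since $B\le D$, their total demand is at most $\tau$. ∎

Apply the lemma repeatedly, removing the initial EVs one at a time. In stationarity, the sum of $e^{\theta u}$ over the residual parking times has mean at most $Cn$. Hence the mean total variation distance between the stationary law and the law of the state at time $t$ given $\mathcal F_0$ is at most $Cne^{-\theta t}$. The covariance inequality of [6] gives
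$$|\operatorname{Cov}(\xi,\xi')|\le C\,(ne^{-\theta t})^{1/2}\,\|\xi\|_4\|\xi'\|_4 \tag{7}$$
whenever $\xi$ is $\mathcal F_0$-measurable and $\xi'$ is a function of the state at time $t$ and of later arrivals.

Let $\xi_i$ be the increment over $(i-1,i]$ of the admitted demand, of the blocked demand, or of $\int Q\,dt$. Using Cauchy–Schwarz for $|i|\le\ell$ and (7) for $|i|>\ell$, we obtain
$$\sum_{i\in\mathbb Z}(1+|i|)\,|\operatorname{Cov}(\xi_0,\xi_i)|=\tilde O(1+\operatorname{Var}\xi_0). \tag{8}$$
For the admitted demand, $\operatorname{Var}\xi_0=\tilde O(n)$ by Lemma 5.1(b). Thus $s$ exists, and for integers $T\ge1$,
$$\operatorname{Var}I(0,T]=2swT+\tilde O(n),\qquad\text{where } w=\tfrac12\gamma\,\mathbb EB^2. \tag{9}$$

*Proof of Proposition 3.2.* Given all arrival and parking times, the demands are independent. Hence $\operatorname{Var}I(0,t]\ge\gamma t\,\mathbb E\operatorname{Var}(B\mid D)$, which bounds $s$ from below.

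For the upper bound, we use the martingale variance formula for Poisson functionals [15]:
$$\mathbb E\operatorname{Var}(I(0,t]\mid\mathcal F_0)=n\int_0^t\mathbb E\,g_u(B,D)^2\,du .$$
Here $g_u(B,D)$ is the conditional mean, given the history before $u$, of the change in $I(0,t]$ caused by an extra arrival at time $u$ with mark $(B,D)$. Lemma 5.2 gives $|g_u|\le B+D+C$. It also shows that the variance of $\mathbb E[I(0,t]\mid\mathcal F_0]$ is bounded in $t$. Thus $s\le C$.

In case 1, $P_K$ is negligible. By (8), the blocked demand has asymptotic variance rate $\tilde O(1)$. The offered demand has variance rate $n\mathbb EB^2$, and so $s\to1$.

In case 2, $K-Q$ has uniformly geometric tails, so $\int Q\,dt$ has asymptotic variance rate $\tilde O(1)$ by (8). Put $m=\mathbb EB/\mathbb ED$. Up to boundary terms that are bounded in $L^2$ as $t\to\infty$,
$$I(0,t]=\sum_{0<t_j\le t}(B_j-mD_j)+m\int_0^tQ(u)\,du .$$
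The sum is a martingale with variance $\gamma t\,\mathbb E(B-mD)^2$, which gives the claim.

In case 3, use the filtration $\mathcal G_t$ in which a mark is revealed only when its EV departs. Let $f(q+1)-f(q)=P_K/P_q$; this is the relative cost function of [13]. Erlang's recursion $1/P_q=1+\mu q/(nP_{q-1})$ shows that $f(Q)$ has drift $n\mathbf 1_{\{Q<K\}}-\gamma$. Therefore
$$\sum_j\mathbb E[B_j\mid\mathcal G_t]-\mathbb EB\,f(Q(t))-\rho t$$
is a finite-variation martingale, where the sum runs over the EVs present at time $0$ or admitted in $(0,t]$. It differs from $I(0,t]-\rho t$ by terms bounded in $L^2$.

Put $g(u)=\mathbb E[B\mid D>u]$. Admissions and departures both occur at rate $\gamma$. By the product form, the corresponding jumps of the martingale are distributed as
$$(1-\omega)\,\mathbb EB\qquad\text{and}\qquad B-g(D)+\omega\,\mathbb EB,$$
with $\omega$ independent of $(B,D)$. We have $\mathbb E[B-g(D)]=\mathbb EB-\mu\mathbb E[BD]=-\mu\operatorname{Cov}(B,D)$. Also $\mathbb E(B-g(D))^2=\operatorname{Var}B$, because $B-g(D)$ is the only jump of a finite-variation martingale that runs from $\mathbb EB$ to $B$. Adding the two mean squared jumps gives (5). ∎

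### 5.3 State-space collapse

From now on, $|c|\le n^{1/2-\kappa_0}$. Let $W(t)$ be the total remaining demand of the parked EVs, and put $Y(t)=W(t)/w$.

**Lemma 5.3.** *W.o.p., for all $t,t'\in[-n,n]$,*
$$U(t)/M=X(t)+\tilde O(n^{-1/2}),\qquad |X(t)-X(t')|\le\tilde O(n^{-1/2})\,(1+|t-t'|),$$
*and $Y(t)=X(t)+\tilde O(n^{-1/2})$ for all integers $t\in[-n,n]$.*

*Proof. Step 1: a priori bounds.* W.o.p., $X\le C_0$ on $[-4n,4n]$ for some constant $C_0>r$. Define
$$N_x(t)=\#\{j:0\le t-t_j<\min(D_j,xB_j)\},\qquad N'_x(t)=\#\{j:0\le t-t_j<xB_j\}.$$
By Lemma 5.1(b), w.o.p.,
$$N_x(t)=\rho x(1-h(x))+\tilde O(\sqrt n),\qquad N'_x(t)=\rho x+\tilde O(\sqrt n) \tag{10}$$
on a grid of mesh $1/n$ in $t\in[-4n,4n]$ and $x\in[1,C_0]$. The counts are monotone in $x$ and increase in $t$ only through arrivals, so (10) extends to all such $t$ and $x$.

Since $U\ge N_1=M+\tilde O(\sqrt n)$, the first claim follows.

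If $X\le x$ on $[t-\ell,t)$, then $U(t)\le N_x(t)$. Hence $U(t)/M\le x-h(x)+\epsilon_1$, where $\epsilon_1=\ell^Cn^{-1/2}$. Define $\bar x$ by $h(\bar x)=2\epsilon_1$. For $x\ge\bar x$ we have $2\epsilon_1\le h(x)\le x-1$, and so $X(t)\le x-\epsilon_1$. Starting from $x=C_0$ and iterating $O(\sqrt n)$ times, at a cost of $\ell$ time units each, we obtain
$$X\le\bar x\quad\text{on }[-3n,4n],\qquad h(\bar x)=\tilde O(n^{-1/2}). \tag{11}$$

*Step 2: a renewal equation.* Let $S(t)=\int_{-2n}^tdu/X(u)$ and $x(\tau)=X(S^{-1}(\tau))$. For $t\ge-2n$, put
$$\hat U(t)=\#\{j:-3n\le t_j\le t,\ S(t)-S(t_j)<B_j\}.$$
An EV that is counted by $\hat U$ but not by $U$ has age in $[D_j,\bar xB_j)$. By (10) and (11),
$$0\le\hat U-U\le N'_{\bar x}-N_{\bar x}=\tilde O(\sqrt n).$$

Write $\bar F(v)=\mathbb P(B>v)$. For deterministic $\tau$, the variables
$$\mathbf 1_{\{\tau-\ell<S(t_j)\le\tau\}}\Big(\mathbf 1_{\{B_j>\tau-S(t_j)\}}-\bar F(\tau-S(t_j))\Big)$$
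are martingale differences in $j$, because $S(t_j)$ is known before $B_j$ is drawn. W.o.p. only $\tilde O(n)$ of them are nonzero when $0\le\tau\le S(2n)$. Apply Azuma's inequality, and then apply Lemma 5.1(a) to the monotone function $u\mapsto\bar F(\tau-S(u))$. After the change of variables $v=\tau-S(u)$, this gives
$$\hat U(S^{-1}(\tau))=\gamma\int_0^\ell\bar F(v)\,x(\tau-v)\,dv+\tilde O(\sqrt n).$$
This holds w.o.p. on a grid of mesh $1/n$. It extends between grid points, because $\hat U$ increases only through arrivals and the main term is $O(n)$-Lipschitz in $\tau$.

Put $f=\bar F/\mathbb EB$. We have shown that
$$x(\tau)=\int_0^\tau f(v)\,x(\tau-v)\,dv+z(\tau),\qquad 0\le\tau\le S(n),$$
where $z$ is bounded and $z(\tau)=\tilde O(n^{-1/2})$ for $\tau\ge\ell$.

The density $f$ has an exponential moment. By Stone's decomposition [1, Section VII.2], its renewal measure equals $m_f^{-1}dv+\nu(dv)$ on $[0,\infty)$. Here $m_f$ is the mean of $f$, and $\nu$ is a signed measure with $|\nu|([v,\infty))\le Ce^{-\theta v}$. Solving the renewal equation gives
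$$x(\tau)=m_f^{-1}\int_0^\tau z(v)\,dv+\tilde O(n^{-1/2}),\qquad\tau\ge2\ell .$$
Since $S$ is 1-Lipschitz and $S(-n-\ell)\ge2\ell$, the second claim follows, even on $[-n-\ell,n]$.

*Step 3: the workload.* Let $\varphi_x(u,B,D)=(B-u/x)^+\mathbf 1_{\{u<D\}}$. Then $W(t)$ lies between the sums $\sum_{t_j\le t}\varphi_x(t-t_j,B_j,D_j)$ for $x$ equal to the minimum and the maximum of $X$ on $[t-\ell,t]$. We have
$$\int_0^\infty\varphi_x\,du=\frac x2\Big(B^2-\big((B-D/x)^+\big)^2\Big).$$
For $x\le\bar x$, the last square has mean at most $\ell\,h(\bar x)\,\mathbb EB$ plus a negligible term. By Lemma 5.1(b) on a grid in $x$, and by monotonicity, the sums equal $wx+\tilde O(\sqrt n)$ simultaneously for $1\le x\le\bar x$. Step 2 completes the proof. ∎

### 5.4 An approximate stationary equation

Since $xh(x)=\int_0^xG(y)\,dy$, we have $0\le h'\le G$. By (A3) and Cauchy–Schwarz, $G$ is Hölder continuous. Hence $G\ge G(x)/2$ on an interval ending at $x$ whose length is at least a constant times a fixed power of $G(x)$. It follows that
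$$G(x)\le C\,(xh(x))^\alpha\qquad\text{for some }\alpha\in(0,1). \tag{12}$$

Fix $0<\kappa<\min(\kappa_0,\alpha/6)$ and set
$$\Lambda=n^{1/2-\kappa},\qquad T=\lceil n^{\kappa/10}\rceil,\qquad\Delta=n^{-1/2+\kappa/2},\qquad\zeta=n^{-\kappa/30}.$$
Write $Y=Y(-\ell)$ and $\mathcal F=\mathcal F_{-\ell}$. By Lemma 5.3, we can choose $\varepsilon=\ell^CTn^{-1/2}$ so that w.o.p.
$$Y(0),\ Y(T)\text{ and }X(t),\ -\ell\le t\le T+\ell,\text{ all lie within }\varepsilon\text{ of }Y. \tag{13}$$
For large $n$ we have $|c|\le\Lambda/4$, $\varepsilon\le\zeta\Delta$, $\Delta\Lambda\le\zeta$ and $w\varepsilon^3/T\le\zeta\Delta$.

Let $L$ be the unmet demand of the EVs that depart in $(0,T]$, and let $R=\int_0^T(M-U(t))^+dt$ be the unused energy. With $\xi=I(0,T]-\rho T$, conservation of energy reads
$$W(T)-W(0)=\xi-cT+R-L. \tag{14}$$
Define $\bar L=\mathbb E[L\mid\mathcal F]/T$, $\bar R=\mathbb E[R\mid\mathcal F]/T$, and
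$$\beta=c+\bar L-\bar R,\qquad v=\frac w{2T}\,\mathbb E\big[(Y(T)-Y)^2-(Y(0)-Y)^2\mid\mathcal F\big].$$
By stationarity, $\mathbb E\bar L=\mathcal E$ and $\mathbb E\beta=0$.

**Lemma 5.4.** *The following hold up to negligible additive terms.*

*(a) W.o.p., $\bar R=0$ on $\{Y>1+\varepsilon\}$, and*
$$\big(1-\tilde O(n^{-1/2})\big)\rho h(Y-\varepsilon)\le\bar L\le\big(1+\tilde O(n^{-1/2})\big)\rho h(Y+\varepsilon).$$

*(b) W.o.p., $|v-s|\le\zeta\,\big(1+(\bar L+\bar R)/\Lambda\big)$.*

*(c) Uniformly over $\psi\in C^2(\mathbb R)$ with $\psi,\psi',\psi''$ bounded by a fixed power of $n$,*
$$\big|\mathbb E[v\psi'(Y)-\beta\psi(Y)]\big|\le\zeta\Delta\;\mathbb E\sup_{|y-Y|\le\varepsilon}|\psi''(y)| . \tag{15}$$

*Proof.* (a) If (13) holds and $Y>1+\varepsilon$, then $U>M$ on $[0,T]$, so $R=0$. By (13), $L$ lies w.o.p. between the two sums
$$\sum_{t_j>-\ell}\mathbf 1_{\{0<t_j+D_j\le T\}}\,(B_j-D_j/y)^+,\qquad y=Y\mp\varepsilon .$$
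Since $y$ is $\mathcal F$-measurable, such a sum has the same conditional mean as $\sum_{t_j>-\ell}g_y(t_j)$, where, for deterministic $y$,
$$g_y(u)=\mathbb E[(B-D/y)^+;\ 0<u+D\le T].$$
This function vanishes for $u\ge T$ and has total variation at most $2h(y)\mathbb EB$. Its integral over $[-\ell,T]$ is $Th(y)\mathbb EB$, up to a negligible term. By Lemma 5.1(a), the last sum is therefore $\rho Th(y)+\tilde O(T\sqrt n)\,h(y)$, up to a negligible term. This proves (a).

(b) Apply (7) across $[-\ell,0]$ to $\xi$ and to $\xi^2$, against the signs of their centered conditional means. Together with (9), this shows that w.o.p.
$$\mathbb E[\xi\mid\mathcal F]\text{ is negligible},\qquad\mathbb E[\xi^2\mid\mathcal F]=2swT+\tilde O(n). \tag{16}$$
Put $Z_0=W(0)-W(-\ell)$ and $Z_1=R-L-cT$. By (14),
$$2wTv=\mathbb E\big[\xi^2+2\xi Z_0+Z_1(2\xi+2Z_0+Z_1)\mid\mathcal F\big].$$
Lemmas 5.1 and 5.3 and (14) show that w.o.p. $Z_0=\tilde O(\sqrt n)$, while $\xi$ and $Z_1$ are $\tilde O(T\sqrt n)$. Also, $\mathbb E[|\xi|\mid\mathcal F]=\tilde O(\sqrt{nT})$ by (16). Hence
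$$|v-s|\le\tilde O(T^{-1/2})+\tilde O(Tn^{-1/2})\,(|c|+\bar L+\bar R),$$
which implies (b).

(c) Let $\Psi'=\psi$. Stationarity gives $\mathbb E\Psi(Y(T))=\mathbb E\Psi(Y(0))$. Expand both sides to second order around $Y$, and multiply by $w/T$. By (14) and (16), the first-order terms give $-\mathbb E[\beta\psi(Y)]$, up to a negligible error. The second-order terms give $\mathbb E[v\psi'(Y)]$. By (13), the remainder is at most $w\varepsilon^3/T$ times the expectation on the right of (15). ∎

### 5.5 Proof of Theorem 3.1

We solve the approximate equation (15) on the scale $\Delta$.

*Step 1: the relevant range.* Let $V$ be the convex $C^2$ function with $sV'=b$ and $\min_{[1,\infty)}V=0$. Then $\pi=e^{-V}/Z$ on $[1,\infty)$, where $Z=\int_1^\infty e^{-V}$.

Define $x^*$ by $\rho h(x^*)=\Lambda$, so that $x^*\le C$. To the left of $x^*$ we have $|b|\le2\Lambda$, and (12) gives $b'\le\rho G\le Cn^{1-\alpha/2}$. Thus $\rho h\ge\Lambda/2$, and hence $b\ge\Lambda/4$, on an interval of length $\theta\Lambda n^{\alpha/2-1}$ ending at $x^*$. Consequently $V(x^*)\ge\theta n^\kappa$.

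Fix $k\ge3$ and an integer $i_0\ge3$ with $\zeta^{i_0/2}n^{k+1}\le1$. Put
$$[x_-,x_+]=\{x\ge1+(3i_0+3)\Delta:\ V(x)\le k\log n\},\qquad\mathcal I_i=[x_--3i\Delta,\ x_++3i\Delta].$$
Since $|V'|\le C\Lambda$ to the left of $x^*$, we have $x^*-x_+\ge\theta n^\kappa/\Lambda$. In that range, $V$ changes by $O(\zeta)$ over distances $O(\Delta)$. Convexity now gives
$$b(x_+-\Delta)\ge\theta\log n,\qquad\int_{\mathcal I_{i_0}}|b|\le C\log n,\qquad\int_{x_+}^\infty e^{-V}\le n^{-k}, \tag{17}$$
$$\theta/\Lambda\le Z\le C,\qquad\int_{\mathcal I_0}e^{-V}=(1-O(\zeta))\,Z. \tag{18}$$
For the last estimate, note that either $x_--1=O(\Delta)$, or $V\ge k\log n$ on $[1,x_-]$.

*Step 2: a local estimate.* Let $\Theta\in[0,1]$ be independent of the system, with a smooth distribution function $\chi$. Put $\chi_x(y)=\chi((y-x)/\Delta)$ and $\tilde Y=Y-\Delta\Theta$. Then $\mathbb P(\tilde Y>x)=\mathbb E\chi_x(Y)$, and $\tilde Y$ has density $\tilde\pi(x)=\mathbb E\chi_x'(Y)\le C/\Delta$.

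We show that $q=e^V\tilde\pi$ is nearly constant. Let $q_i=\sup_{\mathcal I_i}q$, so that $q_{i_0}\le n^{k+1}$. If $[y-\Delta,y+\Delta]\subset\mathcal I_i$, then
$$\mathbb P(y\le Y\le y+\Delta)\le C\Delta\,e^{-V(y)}q_i . \tag{19}$$

For $i<i_0$ and $x<x'$ in $\mathcal I_i$, take $\psi=e^V(\chi_x-\chi_{x'})$. Then $s\psi'-b\psi=se^V(\chi_x'-\chi_{x'}')$, and so
$$\mathbb E[s\psi'(Y)-b(Y)\psi(Y)]=s\,(q(x)-q(x'))+O(\zeta q_i). \tag{20}$$

We compare this with (15). Only $Y\in[x-\Delta,x'+2\Delta]$ contributes. There $Y>1+\varepsilon$ and $Y+\varepsilon<x^*$, so Lemma 5.4(a,b) gives, w.o.p.,
$$|v-s|\le C\zeta,\qquad|\beta-b(Y)|\le\zeta\,\big(1+\Delta\rho G(Y+\Delta)\big).$$
Let $\iota(y)$ indicate that $y$ is within $2\Delta$ of $x$ or $x'$. Differentiating $\psi$, and using $\Delta|b|\le1$ and $b'\le\rho G$, gives
$$|\psi'(y)|+\Delta\sup_{|y'-y|\le\varepsilon}|\psi''(y')|\le Ce^{V(y)}\big(|b(y)|+\Delta\rho G(y+\Delta)+\iota(y)/\Delta\big)$$
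on this range. Up to a negligible term, the left side of (20) is therefore bounded in absolute value by
$$C\zeta\,\mathbb E\Big[e^{V(Y)}\Big(1+|b(Y)|+\Delta\rho G(Y+\Delta)+\frac{\iota(Y)}\Delta\Big);\ x-\Delta\le Y\le x'+2\Delta\Big].$$
Split the range into cells of length $\Delta$, and use (19) and the monotonicity of $G$. The last expression is then at most
$$C\zeta\,q_{i+1}\Big(1+\int_{\mathcal I_{i_0}}|b|+\Delta\rho\int_0^{x^*}G\Big).$$
Here $\Delta\rho\int_0^{x^*}G=\Delta\Lambda x^*\le C$. With $\zeta'=\zeta\log n$, (17) yields
$$|q(x)-q(x')|\le C\zeta'\,(q_{i+1}+1),\qquad x,x'\in\mathcal I_i .$$

Put $q_*=q(x_-)$. Iterating $q_i\le q_*+C\zeta'(q_{i+1}+1)$ gives $q_1\le2q_*+1$, by the choice of $i_0$. Hence
$$q=q_*+O\big(\zeta'(q_*+1)\big)\quad\text{on }\mathcal I_0. \tag{21}$$
Since $\int\tilde\pi=1$, (18) and (21) imply $q_*\le C\Lambda$. In particular, $q_1\le n$.

*Step 3: the right tail.* Take $\psi=\chi_{x_+}$ in (15). By Lemma 5.4(a) and (17), w.o.p. $\beta\ge1$ on $\{Y\ge x_+\}$. The derivatives of $\psi$ vanish outside $[x_+,x_++\Delta]$. Thus (19) gives, up to negligible terms,
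$$\mathbb P(\tilde Y>x_+)\le\mathbb E[\beta\psi(Y)]\le\frac C\Delta\,\mathbb P(x_+-\Delta\le Y\le x_++2\Delta)\le Cn^{1-k}. \tag{22}$$

*Step 4: the left tail.* We claim that
$$\mathbb P(\tilde Y<x_-)=O(\zeta). \tag{23}$$

Suppose first that $x_->1+(3i_0+3)\Delta$. Then $V(x_-)=k\log n$, and convexity gives $b(x_-+2\Delta)\le-\theta\log n$. Since $\bar R\ge0$, w.o.p. $\beta\le-1$ on $\{Y\le x_-+\Delta\}$. The argument of Step 3, with $\psi=1-\chi_{x_-}$, proves (23).

Suppose next that $x_-=1+(3i_0+3)\Delta$. Lemma 5.4(a) and (22) give $\mathbb E\bar L\le C\Lambda$. Since $\mathbb E\beta=0$, also $\mathbb E\bar R\le C\Lambda$. Hence $\mathbb E|\beta|\le C\Lambda$ and $\mathbb E|v-s|\le C\zeta$. Choose $\psi$ with $0\le\psi'\le1$, $\psi'=1$ on $[1-\Delta,x_-+\Delta]$, $|\psi|\le C\Delta$ and $|\psi''|\le C/\Delta$. Then (15) yields
$$s\,\mathbb P(1-\Delta\le Y\le x_-+\Delta)\le C\zeta+C\Delta\Lambda\le C\zeta .$$
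Since $Y\ge1-\varepsilon$ w.o.p., (23) follows.

*Step 5: conclusion.* By (22) and (23), $\int_{\mathcal I_0}\tilde\pi=1-O(\zeta)$. With (18) and (21), this gives $q_*Z=1+O(\zeta')$. Hence $\tilde\pi=(1+O(\zeta'))\pi$ on $\mathcal I_0$. Writing $\Pi(x)=\int_x^\infty\pi$, we obtain
$$\mathbb P(\tilde Y>x)=(1+O(\zeta'))\,\Pi(x)+O(n^{1-k}) \tag{24}$$
for all real $x$. Indeed, both tails are $1-O(\zeta)$ for $x<x_-$, and both are $O(n^{1-k})$ for $x>x_+$.

For $x\le x_++O(\Delta)$, we have $|V'|\le C\Lambda$ on $[x,x+1/\Lambda]$, and so $\pi(x)\le C\Lambda\Pi(x)$. Shifting $x$ by $O(\Delta)$ therefore does not change the form of the right side of (24). By (13), the variables $X(0)$ and $Y\pm\varepsilon$ are w.o.p. within $2\Delta$ of $\tilde Y$, so they also satisfy (24). This proves (2) with $\eta=\kappa/31$, since $k$ is arbitrary.

Both $H$ and $h$ are continuous distribution functions. Integrating the tail estimate against $dH$ and $dh$ gives
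$$\mathbb Eg(Y\pm\varepsilon)=(1+O(\zeta'))\int g\,\pi+O(n^{1-k}),\qquad g\in\{H,h\}. \tag{25}$$
Now (4) follows from $\mathcal E=\mathbb E\bar L$ and Lemma 5.4(a).

Finally, $\gamma(1-P_s)$ is the mean number of EVs that are admitted in $(0,1]$ and leave uncharged. By (13), w.o.p. such an EV fails if $D_j/B_j<Y-\varepsilon$ and succeeds if $D_j/B_j\ge Y+\varepsilon$. Its mark is independent of $Y$ and of its admission. So, up to negligible terms, $\gamma(1-P_s)$ lies between the two numbers $\mathbb E\big[A(0,1]\,H(Y\mp\varepsilon)\big]$. Lemma 5.1(a) and (25) give (3). ∎

### 5.6 Proofs of the corollaries

Put $\Phi(x)=(\rho/s)\int_1^xh$. This function is convex and vanishes on $[1,r]$, and $\pi(x)$ is proportional to $\exp(-c(x-1)/s-\Phi(x))$. All quantities evaluated below are at least a fixed negative power of $n$, so the additive errors in Theorem 3.1 play no role.

*Proof of Corollary 3.3.* For $x>r$ we have $\Phi(x)\to\infty$. By convexity and dominated convergence, the mass of $\pi$ beyond $r$ tends to zero. This proves the first claim and gives
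$$\pi(r)\sim\frac{c/s}{e^{c(r-1)/s}-1}. \tag{26}$$
Furthermore,
$$\rho\int h\,\pi=s\,\pi(r)\int_r^\infty e^{-c(x-r)/s}\,\Phi'(x)e^{-\Phi(x)}\,dx .$$
The last integral tends to one, as integration by parts shows. This proves (6). ∎

For the staffing rules, we need that $P_s$ is nondecreasing in $M$. The admitted EVs do not depend on $M$. Compare two power limits, starting from an epoch at which the lot is empty. As long as the remaining demands are ordered EV by EV, so are the values of $U$, and the lot with more power charges at least as fast. By induction over events, the order persists.

*Proof of Corollary 3.4.* By (E), $h(r+x)\sim C_Gx^{a+1}/(r(a+1))$. Hence $\Phi(r+\delta y)\to y^{a+2}$ for each $y\ge0$. By convexity, for every constant $C$ there is a $y_0$ such that $\Phi(r+\delta y)\ge Cy$ for all $y\ge y_0$ and large $n$. Also, $H(r+x)\le Cx^a$ for all $x\ge0$. These bounds justify dominated convergence after the substitution $x=r+\delta y$.

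Since $c\delta\to0$, (26) remains valid, and
$$\int H\pi\sim\pi(r)\,C_H\,\delta^{a+1}\int_0^\infty y^ae^{-y^{a+2}}dy .$$
The integral equals $\Gamma(\frac{a+1}{a+2})/(a+2)$, which proves the first claim. For $c=zs\log n/(r-1)$ with fixed $z>0$, it gives $1-P_s=n^{-z-(a+1)/(a+2)+o(1)}$. Monotonicity in $M$ now identifies $M_p$. ∎

*Proof of Corollary 3.5.* The same substitution and domination, with $r=1$ and $c\delta/s\to z$, give the limit law and the failure probability.

If instead $c\delta\to\infty$ and $c\le n^{1/2-\kappa_0}$, substitute $x=1+sy/c$. Then $0\le\Phi(1+sy/c)\to0$, and dominated convergence gives
$$1-P_s\sim C_H\,\Gamma(a+1)\,(s/c)^a .$$
For $\frac a{a+2}<p<\frac a2$, margins of order $n^{p/a}$ satisfy both conditions for some $\kappa_0>0$. Monotonicity in $M$ completes the proof. ∎
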